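# When Does It Pay a Sensor Spoofer to Move? Resilient Estimation over Directed and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an adversary who spoofs $f<N/2$ of $N$ sensors gains anything by changing its targets over time. The agents track a parameter whose increments are at most $(1+t)^{-\theta_1}$, $0\le\theta_1\le1$, and unattacked sensors are noiseless. We consider memoryless consensus+innovations rules that use weight balancing and an arbitrary innovation map common to all agents. Let $G_{\rm fix}$ and $G_{\rm mov}$ be the best worst-case asymptotic ratios of error to drift that such rules achieve against fixed and moving attacks. On every connected undirected graph, $G_{\rm mov}$ is at most a universal constant times $G_{\rm fix}$. On strongly connected directed graphs, $G_{\rm mov}/G_{\rm fix}=O(\min\{f,G_{\rm fix}\})$. This order is sharp: for $f\le N/4$ the directed ring has $G_{\rm fix}=\Theta(f)$ and $G_{\rm mov}=\Theta(f^2)$. One stored measurement per agent removes the loss. If all agents sample at common instants, with a period and threshold tuned to the graph, they achieve $O(G_{\rm fix})$ against moving attacks.

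## I. Introduction

A sensor network estimates a physical quantity by combining local readings with the estimates of neighbouring nodes. A spoofing attack falsifies some of the readings and leaves computation and communication intact. Since no node has to be captured, the adversary can switch targets easily. A designer therefore needs to know whether performance against every fixed set of targets predicts performance against a changing set.

A standard defence saturates the innovation term of a consensus+innovations estimator [1]. The Saturated Innovation Update (SIU) algorithm of Chen, Kar and Moura [2] recovers a static parameter on undirected graphs when fewer than half of the sensors are attacked at each step. Meng, Li and Xiao [3] treat directed graphs with a fixed attacked set. Bhattacharyya, Rokade and Kalaimani [4] combine saturation with the weight balancing of [5]. Their Resilient Estimation through Weight Balancing (REWB) algorithm allows a directed graph, a drifting parameter and a changing attacked set together.

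Both [2] and [4] simulate fixed and changing sets, and give a single guarantee for the two. He, Ren, Sandberg and Johansson [6] improve an upper bound by adding a detector when the set is known to be fixed. To our knowledge, the optimal errors under the two kinds of attack have not been compared. We make this comparison in the setting of [4], and find that the answer depends on whether the links are directed.

The closest results concern Markov chains. Fix $\alpha<1/2$. For lazy reversible chains, the mixing time is comparable to the worst hitting time of a set of stationary mass at least $\alpha$, by Peres and Sousi [7] and Oliveira [8]. Sousi and Winkler [9] prove the same for all chains when the set may move. They also observe that motion matters on the biased cycle, and our attack on the ring adapts their example. These results concern escape from sets containing most of the network, with constants depending on $\alpha$. Our problem requires a comparison of occupation times, for sets of any size below $N/2$ and with no loss in the size or the resilience margin.

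The contributions are as follows.

- We bound the tracking error above and below by a queueing recursion on the graph (Theorem 1). For $0<\theta_1\le1$ this gives the optimal decay $t^{-\theta_1}$, whereas the exponents in [4] are strictly smaller than $\theta_1$.
- For memoryless rules with balancing weights, moving is worth at most a universal constant factor on undirected graphs. On directed graphs the worst factor is of order $f$, and the error-to-drift ratio can be squared but no worse, up to constants (Theorem 2).
- Synchronised sampling and holding reduces the factor to a universal constant on every strongly connected graph (Theorem 3).

*Notations.* The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms, and $\langle\cdot,\cdot\rangle$ is the standard inner product. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. Inequalities, absolute values and the positive part $(\cdot)_+$ act entrywise. We write $\mathrm{sat}_\gamma(z)=z\min\{1,\gamma/\|z\|\}$, with $\mathrm{sat}_\gamma(0)=0$.

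Section II formulates the problem and Section III states the results. Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. System Model

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a directed graph $\Gamma$ without self-loops. Its adjacency matrix $A$ has $a_{ij}=1$ when $j$ sends to $i$, and $D^{\rm out}$ is the diagonal matrix of out-degrees. The graph is *undirected* if $A=A^T$.

**Assumption 1.** $\Gamma$ is strongly connected.

**Assumption 2.** The parameter $\theta^*(t)\in\mathbb R^M$ satisfies
$$\|\theta^*(t+1)-\theta^*(t)\|\le\delta(t):=(1+t)^{-\theta_1},\qquad 0\le\theta_1\le1.$$

Thus $\sum_t\delta(t)=\infty$, and the parameter need not converge. We assume no bound on $\|\theta^*(t)\|$.

Fix an integer $1\le f<N/2$ and put $s=f/N$. At time $t$, the agents in a set $\mathcal B_t$ with $|\mathcal B_t|\le f$ receive arbitrary readings $y_i(t)$. The others receive $y_i(t)=\theta^*(t)$. In a *fixed* attack $\mathcal B_t$ does not depend on $t$, although the false readings may. In a *moving* attack the sets are unrestricted apart from their size.

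As in [4], [5], the agents start from positive weights and compute
$$w(t+1)=\tfrac12\big(I+(D^{\rm out})^{-1}A\big)w(t),\qquad L(t)=(D^{\rm out}-A)\,\mathrm{diag}(w(t)).\tag{1}$$
The iteration matrix is diagonally similar to a primitive column-stochastic matrix. Hence $w(t)$ has a positive limit, and $\|L(t)-L_\infty\|=O(\eta^t)$ for some $\eta<1$, where $L_\infty$ has zero row and column sums. Put
$$\bar\beta=\frac1{2\max_i[L_\infty]_{ii}},\qquad \Lambda=\bar\beta L_\infty,\qquad Q=I-\Lambda.$$
The matrix $Q$ is irreducible and doubly stochastic, with $Q_{ii}\ge1/2$. It is symmetric when $\Gamma$ is undirected.

### B. Tracking Gain

**Definition 1 (Memoryless rule).** A memoryless rule starts from $x(0)=0$ and updates
$$x_i(t+1)=x_i(t)-\beta(t)\sum_j[L(t)]_{ij}x_j(t)+g_t\big(y_i(t)-x_i(t)\big).\tag{2}$$
The maps $g_t:\mathbb R^M\to\mathbb R^M$ are arbitrary, and $0\le\beta(t)\le2\bar\beta$ for all large $t$.

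The condition on $\beta(t)$ says exactly that $I-\beta(t)L_\infty$ is stochastic. Both REWB and SIU (on undirected graphs) are memoryless rules.

**Definition 2 (Gain).** The gain of an algorithm against a class of attacks is the supremum of
$$\limsup_{t\to\infty}\ \max_i\frac{\|x_i(t)-\theta^*(t)\|}{\delta(t)}$$
over those attacks and all parameter paths obeying Assumption 2. The infima of the gain over memoryless rules, against fixed and moving attacks, are $G_{\rm fix}$ and $G_{\rm mov}$.

Clearly $G_{\rm fix}\le G_{\rm mov}$. We ask how large the ratio can be.

## III. Results

### A. The Backlog Recursion

For $\rho\in[s,1/2)$ and sets $B_t$ of size at most $f$, define the *backlog* by
$$v_0=0,\qquad v_{t+1}=\big(Qv_t+\mathbf 1_{B_t}-\rho\mathbf 1\big)_+.\tag{3}$$
Attacked agents receive one unit of load, consensus spreads it, and each agent removes up to $\rho$ units. If $(X_j)$ is the Markov chain with matrix $Q$, dynamic programming gives
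$$v_t(i)=\max_{\tau\le t}\mathbb E_i\sum_{j<\tau}\big(\mathbf 1_{B_{t-1-j}}(X_j)-\rho\big),$$
where $\tau$ ranges over stopping times.

Let $V_{\rm mov}(\rho)$ be the supremum of $\|v_t\|_\infty$ over all times and all sequences $(B_t)$. Let $V_{\rm fix}(\rho)$ be the supremum over constant sequences. Both are nonincreasing in $\rho$ and at least $1-\rho>1/2$. For $\bullet\in\{{\rm fix},{\rm mov}\}$, put
$$J_\bullet=\inf_{s\le\rho<1/2}\frac{V_\bullet(\rho)}{1-2\rho}.$$

The first lemma is the least action principle of the divisible sandpile (see [10]), in the form we need.

**Lemma 1.** *Let $|B|\le f$. The backlog for $B_t\equiv B$ increases to the least nonnegative solution $u_B$ of*
$$\Lambda u\ge\mathbf 1_B-\rho\mathbf 1.\tag{4}$$
*The vector $\sigma_B=\mathbf 1_B-\Lambda u_B$ has entries in $[0,\rho]$, has sum $|B|$, and equals $\rho$ on the support $U_B$ of $u_B$. In particular,*
$$|U_B|\le f/\rho,\qquad\|\Lambda u_B\|_\infty\le1,\qquad\|\Lambda u_B\|\le\sqrt{2f}.$$

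The second lemma is the main technical result.

**Lemma 2.** *Let $\rho\in[s,1/2)$ and $V=V_{\rm fix}(\rho)$.*

*(i) $V_{\rm mov}(\rho)\le fV/\rho$.*

*(ii) $V_{\rm mov}(\rho')\le4V^2/(1-2\rho)$, where $\rho'=(1+2\rho)/4$.*

*(iii) If $Q$ is symmetric and $\rho\ge1/4$, then $V_{\rm mov}(\rho)\le2^{29}V$.*

The lemmas are proved in Appendices A–C.

### B. Algorithm

The upper bounds use REWB with constant step sizes, a threshold proportional to the drift, and a sampling period $T$.

**Algorithm 1 (REWB with held measurements).**

**Given:** $\bar\beta$, $\theta_1$, a constant $\gamma_0>0$ and an integer $T\ge1$.

**Initialize:** $x(0)=0$ and $w(0)>0$.

**For** $t=0,1,\dots$, each agent $i$ performs these steps.

- If $T$ divides $t$, **record** $\hat y_i=y_i(t)$ and set $\gamma=\gamma_0\delta(t)$.
- **Exchange** estimates and weights with neighbours.
- **Update** the weights by (1), and the estimate by
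$$x_i(t+1)=x_i(t)-\bar\beta\sum_j[L(t)]_{ij}x_j(t)+\tfrac12\,\mathrm{sat}_\gamma\big(\hat y_i-x_i(t)\big).$$

For $T=1$ this is a memoryless rule.

### C. Main Results

Assumptions 1 and 2 and the bound $1\le f<N/2$ hold throughout.

**Theorem 1.** *(i) Let $\rho\in[s,1/2)$ and $\gamma_0>2/(1-2\rho)$. Against either class of attacks, Algorithm 1 with $T=1$ has gain at most $\gamma_0(V_\bullet(\rho)+1)$. Hence $G_\bullet\le6J_\bullet$.*

*(ii) Every memoryless rule has gain at least $J_{\rm fix}/2$ against fixed attacks. Every memoryless rule with $\beta(t)\equiv\bar\beta$ has gain at least $J_{\rm mov}$ against moving attacks.*

**Theorem 2.** *(i) If $\Gamma$ is undirected, then $G_{\rm mov}\le C\,G_{\rm fix}$ for a universal constant $C$.*

*(ii) For every $\Gamma$,*
$$G_{\rm mov}\le96\min\{f,\,2G_{\rm fix}\}\,G_{\rm fix}.$$

*(iii) On the directed ring,*
$$G_{\rm fix}\le\frac{4f+2}{1-2s},\qquad G_{\rm mov}\ge\frac{f^2}4.$$
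*For $s\le1/4$, the ring therefore attains both bounds in (ii) up to universal constants.*

**Theorem 3.** *Let $\rho\in[s,1/2)$, $\gamma_0=4/(1-2\rho)$ and $T=\lfloor\gamma_0V_{\rm fix}(\rho)\rfloor+1$. Against moving attacks, Algorithm 1 has gain at most $22V_{\rm fix}(\rho)/(1-2\rho)$. For a suitable $\rho$, this is at most $48\,G_{\rm fix}$.*

The proofs are in Appendices D–F.

**Remark 1.** The constant in Theorem 2(i) does not depend on the graph, the dimension or $f$, even when $N=2f+1$. The proof gives $C=2^{34}$, which we have not tried to optimise.

**Remark 2.** The analyses in [2], [4] keep the threshold above every agent's error, so honest innovations never saturate. Here the threshold can be far below the error. A saturated honest reading then pulls as hard as a false reading can push, and this leads to (3).

**Remark 3.** If $\theta_1>0$, the results also hold under the additional assumption $\|\theta^*(t)\|\le\Theta$ of [4], for any $\Theta>0$. The parameter paths in Appendix E can be given arbitrarily small total variation.

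## IV. Examples

The following orders are derived analytically, for $f\le N/4$.

| Graph | $G_{\rm fix}$ | $G_{\rm mov}$ | Moving attack, held measurements |
|---|---|---|---|
| Complete graph | $\Theta(1)$ | $\Theta(1)$ | $O(1)$ |
| Undirected ring | $\Theta(f^2)$ | $\Theta(f^2)$ | $O(f^2)$ |
| Directed ring | $\Theta(f)$ | $\Theta(f^2)$ | $O(f)$ |

On any graph, suppose that $Q^k\mathbf 1_B\le\rho\mathbf 1$ whenever $|B|\le f$. Then $\sum_{j<k}Q^j\mathbf 1_{B_{t-1-j}}$ dominates $v_t$ by induction, with $B_t=\emptyset$ for $t<0$. Hence $V_{\rm mov}(\rho)\le k$, and graphs that mix in a few steps cannot show a large gap. The complete graph admits $k=3$ and $\rho=3/8$.

On the undirected ring, $p(i)=i(n+1-i)$ satisfies $\Lambda p=1/2$ on an arc of $n$ agents with zero boundary values. Taking $B$ to be an arc, the maximum principle gives $V_{\rm fix}(\rho)\ge f^2/4$. Conversely, let $\rho=1/4$. Every $u_B$ has a zero entry by minimality, is supported on arcs of length at most $4f$, and satisfies $\Lambda u_B\le\mathbf 1$. Thus $V_{\rm fix}(1/4)\le(4f+1)^2/2$, and the theorems give the second row.

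The third row follows from Theorems 2 and 3. On the directed ring, information is carried past a fixed arc of $f$ agents in $O(f)$ steps. If the arc travels with the flow, information can leave it only by diffusion, which takes order $f^2$ steps. Holding the measurements prevents the adversary from following the flow.

## V. Conclusion

For memoryless consensus+innovations rules with balancing weights, fixed attacks determine the optimal gain against moving attacks up to a constant on undirected graphs. On directed graphs they can understate it by a factor of order $f$, and by no more. Synchronised sampling and holding restores the fixed-attack order with one stored measurement and no extra communication. The best constant in Theorem 2(i), and the effect of measurement noise, remain open.

## Appendix A

*Proof of Lemma 1.* The range of $\Lambda$ consists of the vectors with zero sum. So $\Lambda u=\mathbf 1_B-(|B|/N)\mathbf 1$ is solvable, and adding a constant gives a nonnegative solution of (4).

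The map in (3) is monotone. Hence $v_t$ increases and stays below every nonnegative solution of (4). Its limit satisfies $u_B=(Qu_B+\mathbf 1_B-\rho\mathbf 1)_+$. This gives $\sigma_B\le\rho\mathbf 1$, with equality on $U_B$. Off $U_B$ we have $\sigma_B=\mathbf 1_B+Qu_B\ge0$. The sum of $\sigma_B$ is $|B|$ because $\mathbf 1^T\Lambda=0$. The final bounds follow, using $\|\mathbf 1_B-\sigma_B\|_1\le2f$. ∎

## Appendix B

*Proof of Lemma 2(i).* We bound the total backlog of every set. Invariants of this kind appear in adversarial load balancing [11], and the splitting below is due to Lovász and Simonovits [12].

Let $n=\lceil f/\rho\rceil$. Let $\Psi$ be the continuous function with $\Psi(0)=0$ and slope $V(n-k)_+$ on $[k-1,k]$ for each integer $k\ge1$. It is concave and nondecreasing. We prove by induction that
$$\langle\mathbf 1_S,v_t\rangle\le\Psi(|S|)\quad\text{for all }S\subseteq\mathcal V.\tag{5}$$
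Assume (5) at time $t$. Integrating over level sets and applying Jensen's inequality gives $\langle p,v_t\rangle\le\Psi(\|p\|_1)$ for all $p\in[0,1]^N$.

At time $t+1$ it suffices to treat nonempty sets $S$ on which $v_{t+1}>0$. Put $k=|S|$ and $q=Q^T\mathbf 1_S$. Then
$$\langle\mathbf 1_S,v_{t+1}\rangle=\langle q,v_t\rangle+|S\cap B_t|-\rho k.$$
Here $q\in[0,1]^N$ and $\|q\|_1=k$. If $k\ge n$, the right side is at most $\Psi(k)$.

If $k<n$, put $\phi=\sum_{j\notin S}q_j=\sum_{j\in S}(1-q_j)$. From (4) and $0\le u_{B_t}\le V\mathbf 1$,
$$|S\cap B_t|-\rho k\le\langle\mathbf 1_S-q,u_{B_t}\rangle\le V\phi.$$
The entries of $q$ are at least $1/2$ on $S$ and at most $1/2$ elsewhere. So $q$ is the average of $(2q-\mathbf 1)_+$ and $\min\{2q,\mathbf 1\}$, whose sums are $k-2\phi$ and $k+2\phi$. The slope of $\Psi$ drops by $V$ at $k$, so
$$\langle q,v_t\rangle\le\tfrac12\Psi(k-2\phi)+\tfrac12\Psi(k+2\phi)\le\Psi(k)-V\phi.$$
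This proves (5). Singletons give $\|v_t\|_\infty\le V(n-1)\le fV/\rho$. ∎

*Proof of Lemma 2(ii).* Write $Q=(I+K)/2$ with $K$ stochastic. Then
$$Q^j\Lambda=2^{-j-1}\sum_m\Big[\binom jm-\binom j{m-1}\Big]K^m.$$
The coefficients sum to zero. The positive ones sum to $2^{-j-1}\binom j{\lfloor j/2\rfloor}\le1/(2\sqrt{j+1})$. This standard computation gives $\|Q^j\Lambda u_B\|_\infty\le V/(2\sqrt{j+1})$.

Let $k=\lfloor4V^2/(1-2\rho)^2\rfloor$ and $z_t=\sum_{j<k}Q^j\Lambda u_{B_{t-1-j}}$, with $B_t=\emptyset$ for $t<0$. Then $\|z_t\|_\infty\le V\sqrt k$, and
$$z_{t+1}=Qz_t+\Lambda u_{B_t}-Q^k\Lambda u_{B_{t-k}}\ge Qz_t+\mathbf 1_{B_t}-\rho'\mathbf 1.$$
By induction, the nonnegative vector $z_t+V\sqrt k\,\mathbf 1$ dominates the backlog with parameter $\rho'$. Hence $V_{\rm mov}(\rho')\le2V\sqrt k\le4V^2/(1-2\rho)$. ∎

## Appendix C

We use the following maximal inequality.

**Proposition 1 (Starr [13]; see [14, Theorem 2.3]).** *If $Q$ is symmetric, stochastic and irreducible, then $\big\|\sup_{j\ge0}|Q^{2j}h|\big\|\le2\|h\|$ for every $h$.*

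Applying it to $h$ and $Qh$ gives
$$\big\|\sup_{j\ge0}|Q^jh|\big\|^2\le8\|h\|^2.\tag{6}$$

*Proof of Lemma 2(iii).* The eigenvalues of $\Lambda$ lie in $[0,1]$. Since $\rho\ge1/4$, Lemma 1 gives $|U_B|\le4f$ and $\|u_B\|\le2V\sqrt f$. All sets $B$ below have size at most $f$. Put
$$m=\lceil16V\rceil,\qquad k=2m\in[32V,36V],\qquad\Sigma=V_{\rm mov}(\rho).$$
By part (i), $\Sigma$ is finite.

*Step 1: The chain spreads out in $k$ steps.* This step adapts the good-set argument of Basu, Hermon and Peres [14]. Fix $B$ and let $h_j=Q^j\Lambda u_B$, so that $\|h_j\|_\infty\le1$. Then
$$h^*:=\max_{m\le j\le2m}|h_j|\le|h_m|+\sum_{j=m}^{2m-1}|\Lambda h_j|.$$
On $[0,1]$ we have $\lambda(1-\lambda)^m\le1/(em)$ and $\lambda^2(1-\lambda)^m\le4/(em)^2$. Hence $\|h^*\|\le\|u_B\|/m$. The set $S=\{h^*>1/8\}$ therefore has at most $256V^2f/m^2\le f$ elements.

Let $\tau$ be the exit time of the chain from $S$. Since $\Lambda u_S\ge1/2$ on $S$, optional stopping gives $\mathbb E_i\tau\le2V$. Stopping the martingale $h_{2m-j}(X_j)$ at $\min\{\tau,m\}$ gives
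$$h_k(i)\le\tfrac18+\mathbb P_i(\tau>m)\le\tfrac14.$$
Thus $Q^k\mathbf 1_B=Q^k\sigma_B+h_k\le\frac34\mathbf 1$. It follows that, for any vector $h$ and any $c\ge0$,
$$\|Q^kh\|_\infty\le c+\tfrac34\|h\|_\infty\quad\text{if at most $f$ entries of $|h|$ exceed $c$.}\tag{7}$$
The choice $c=\|h\|/\sqrt f$ is always allowed.

*Step 2: Slow and fast modes.* Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\Lambda$ with eigenvalue at most $\lambda_0=1/(8k)$. Let $\kappa$ be the largest $\|h\|_\infty$ among unit vectors $h$ in its range. Each such $h$ equals $Q^kh'$ for some $h'$ in the range with $\|h'\|\le8/7$. By (7), $\kappa\le\frac87(f^{-1/2}+\frac34\kappa)$, so $\kappa\le8/\sqrt f$.

Every row of $\Pi$ therefore has norm at most $8/\sqrt f$. Expand in an orthonormal eigenbasis, and use $\sum_j\lambda(1-\lambda)^j\le1$ and the Cauchy–Schwarz inequality. This gives
$$\sum_{j\ge0}\big|[Q^j\Lambda\Pi]_{il}\big|\le64/f\quad\text{for all }i,l.\tag{8}$$

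Next put $q_B=(I-\Pi)\Lambda u_B$. Then $\|q_B\|_\infty\le1+8\sqrt2<13$ and $\|Q^jq_B\|\le(1-\lambda_0)^j\sqrt{2f}$. The numbers $H_j=\max_B\|Q^jq_B\|_\infty$ are thus summable and at most $13$. By (7), $H_{j+k}\le\sqrt2(1-\lambda_0)^j+\frac34H_j$. Summing over $j$ gives
$$\sum_{j\ge0}H_j\le4(13+8\sqrt2)k\le100k.\tag{9}$$

*Step 3: The adjoint recursion.* Fix a backlog sequence, a time $t$ and a set $S$ of exactly $f$ agents. Let $\mu_0$ be $\mathbf 1_S/f$ with its entries outside the support of $v_t$ set to zero. For $j<t$, let $\mu_{j+1}$ be $Q\mu_j$ with its entries outside the support of $v_{t-j-1}$ set to zero. Then $\mu_t=0$, and (3) gives
$$\langle\mu_j,v_{t-j}\rangle\le\langle\mu_{j+1},v_{t-j-1}\rangle+F_j,\qquad F_j:=\max_{|B|=f}\langle\mu_j,\mathbf 1_B-\rho\mathbf 1\rangle.$$
Let $j_0$ be the first index with $\|\mu_{j_0}\|_1\le1/8$. Then
$$\frac1f\sum_{i\in S}v_t(i)\le\frac\Sigma8+\sum_{j<j_0}F_j.\tag{10}$$

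Write $\mu_j=\sum_{l\le j}Q^{j-l}\nu_l$, where $\nu_0=\mu_0$ and $\nu_l=\mu_l-Q\mu_{l-1}\le0$ for $l\ge1$. The total mass removed is at most one, so $\sum_l\|\nu_l\|_1\le2$. Put $p_j=\Lambda\Pi\mu_j$. By (8) and (9),
$$\sum_j|p_j(i)|\le\frac{128}f\ \text{ for each }i,\qquad\sum_j\max_B|\langle\mu_j,q_B\rangle|\le200k.\tag{11}$$
Also $\|p_j\|^2\le\lambda_0\langle\mu_j,\Lambda\mu_j\rangle$, and $\|\mu_{j+1}\|^2\le\|Q\mu_j\|^2\le\|\mu_j\|^2-\langle\mu_j,\Lambda\mu_j\rangle$. Telescoping gives
$$\sum_j\|p_j\|^2\le\lambda_0\|\mu_0\|^2\le\frac1{8kf}.\tag{12}$$

*Step 4: Localisation to one set.* Define
$$\mathcal K=\Big\{i:\ \sup_j\,[Q^j\mu_0]_i>\frac1{128f}\Big\}.$$
By (6), $|\mathcal K|\le2^{17}f$. Since $\mu_j\le Q^j\mu_0$, every $\mu_j$ is at most $1/(128f)$ outside $\mathcal K$.

Fix $j<j_0$ with $F_j>0$. Let $B$ index the $f$ largest entries of $\mu_j$, and let $\ell$ be the smallest of these entries. Put $\Delta_j=\langle\mu_j,\Lambda u_B\rangle$, so that $F_j\le\Delta_j$ by (4). We claim that
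$$|U_B\setminus\mathcal K|\le512f\Delta_j.\tag{13}$$
By Lemma 1,
$$\Delta_j=\langle\mu_j-\ell\mathbf 1,\mathbf 1_B-\sigma_B\rangle\ge\frac12\sum_{i\in B}\big(\mu_j(i)-\ell\big)+\frac14\sum_{i\in U_B\setminus B}\big(\ell-\mu_j(i)\big),$$
and all summands are nonnegative. Moreover, $\langle\mu_j,\mathbf 1_B\rangle>\rho\|\mu_j\|_1>1/32$.

If $\ell\le1/(64f)$, the first sum gives $\Delta_j\ge1/128$, and (13) follows from $|U_B|\le4f$. Otherwise $B\subseteq\mathcal K$, and each element of $U_B\setminus\mathcal K$ contributes at least $1/(512f)$ to the second term. This proves (13).

Now $\Delta_j=\langle\mu_j,q_B\rangle+\langle p_j,u_B\rangle$. Split the last product over $\mathcal K$ and its complement, and use (13):
$$\Delta_j\le|\langle\mu_j,q_B\rangle|+V\sum_{i\in\mathcal K}|p_j(i)|+V\sqrt{512f\Delta_j}\,\|p_j\|.$$
The final term is at most $\Delta_j/2+256fV^2\|p_j\|^2$. Hence
$$F_j\le2|\langle\mu_j,q_B\rangle|+2V\sum_{i\in\mathcal K}|p_j(i)|+512fV^2\|p_j\|^2.$$
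Summing over the indices with $F_j>0$, and using (11) and (12),
$$\sum_{j<j_0}F_j\le400k+2^{25}V+\frac{64V^2}k\le C_1V,\qquad C_1=2^{25}+14402.$$

*Step 5: From averages to the maximum.* Since $S$ was arbitrary, (10) shows that fewer than $f$ entries of $v_t$ exceed $\Sigma/8+C_1V$. From (3), $v_{t+k}\le Q^kv_t+k\mathbf 1$, and $v_t\le k\mathbf 1$ for $t\le k$. By (7),
$$\Sigma\le k+\frac\Sigma8+C_1V+\frac34\Sigma.$$
Therefore $\Sigma\le8(36+C_1)V\le2^{29}V$. ∎

## Appendix D

We first derive a one-step estimate for Algorithm 1. Its innovations are bounded and $\|L(t)-L_\infty\|$ is summable, so $\|x(t)\|=O(t)$. Replacing $L(t)$ by $L_\infty$ thus changes each agent's update by at most some $\epsilon_t=O(t\eta^t)=o(\delta(t))$.

Let $\vartheta$ and $B$ be the parameter and the attacked set at the latest sampling instant. Let $r_i$ and $r_i'$ be the distances of $x_i(t)$ and $x_i(t+1)$ from $\vartheta$. For $i\notin B$ and $e=x_i(t)-\vartheta$, the vector $Q_{ii}e-\frac12\mathrm{sat}_\gamma(e)$ has norm $Q_{ii}r_i-\frac12\min\{r_i,\gamma\}$. Hence
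$$r_i'\le[Qr]_i+\epsilon_t+\begin{cases}\gamma/2,&i\in B,\\-\frac12\min\{r_i,\gamma\},&i\notin B.\end{cases}$$
The right side is nondecreasing in $r$, because $Q_{ii}\ge1/2$. So if $r\le\gamma v+c\mathbf 1$ with $v\ge0$ and $c\ge\gamma$, then
$$r'\le\gamma\big(Qv+\mathbf 1_B-\rho\mathbf 1\big)_++\big(c-(\tfrac12-\rho)\gamma+\epsilon_t\big)\mathbf 1.\tag{14}$$

We also need a scalar fact. Suppose $\delta_k>0$, $\delta_{k+1}/\delta_k\to1$, $\sum_k\delta_k=\infty$ and $\kappa>0$. Then
$$R_{k+1}\le\max\{K\delta_k,R_k-\kappa\delta_k\}+o(\delta_k)\quad\Longrightarrow\quad\limsup_kR_k/\delta_k\le K.\tag{15}$$
Indeed, fix $K'>K$ and put $E_k=R_k-K'\delta_k$. For large $k$ we have $E_{k+1}\le\max\{0,E_k-\kappa\delta_k/2\}$, so $E_k$ is eventually nonpositive.

*Proof of Theorem 1(i).* Let $v_t$ be the backlog of the attacked sets. Put $V=V_\bullet(\rho)$, $\gamma(t)=\gamma_0\delta(t)$ and $\kappa=(\frac12-\rho)\gamma_0-1>0$. Define $c_0=\max\{\gamma_0,\|\theta^*(0)\|\}$ and
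$$c_{t+1}=\max\{\gamma(t),c_t-\kappa\delta(t)\}+\epsilon_t+V\big(\gamma(t)-\gamma(t+1)\big).$$
Induction with (14) and Assumption 2 gives $\|x_i(t)-\theta^*(t)\|\le\gamma(t)v_t(i)+c_t$. By (15), $\limsup c_t/\delta(t)\le\gamma_0$. The gain is thus at most $\gamma_0(V+1)\le3\gamma_0V$. Let $\gamma_0$ decrease to $2/(1-2\rho)$ and take the infimum over $\rho$. ∎

*Proof of Theorem 3.* Put $V=V_{\rm fix}(\rho)$ and $\delta_k=\delta(kT)$, and let $R_k$ be the largest error at time $kT$. During the period starting at $kT$, the set of false stored readings is constant, and $(\frac12-\rho)\gamma=2\delta_k$.

Apply (14) $j$ times, starting from $v=0$ and $c=\max\{\gamma,R_k\}$. The backlog stays below $V\mathbf 1$, and the parameter moves by at most $j\delta_k$. For $0\le j\le T$, the largest error at time $kT+j$ is therefore at most
$$\max\big\{(\gamma_0(V+1)+j)\delta_k,\ R_k+(\gamma_0V-j)\delta_k\big\}+o(\delta_k).\tag{16}$$
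Take $j=T$. Since $T>\gamma_0V$, (15) gives $\limsup R_k/\delta_k\le\gamma_0(V+1)+T$. Substituting in (16) bounds the gain by $3\gamma_0V+\gamma_0+1$.

As $V>1/2$ and $\gamma_0>4$, this is at most $\frac{11}2\gamma_0V=22V/(1-2\rho)$. A nearly optimal $\rho$ makes it at most $24J_{\rm fix}$. By Theorem 1(ii), proved next, this is at most $48G_{\rm fix}$. ∎

## Appendix E

The following lemma removes the unknown innovation maps from the problem.

**Lemma 3.** *Suppose a memoryless rule has gain $R<\infty$ against fixed (respectively, moving) attacks. For every $n\ge1$ there are $a_j\in[0,2R]$ and $b_j\in[0,2]$, $0\le j<n$, with the following property. For every constant (respectively, arbitrary) sequence $B_0,\dots,B_{n-1}$ of sets of size at most $f$, there are $z_0,\dots,z_n\in[-R,R]^N$ such that*
$$z_{j+1}\ge(I-b_j\Lambda)z_j+a_j(2\mathbf 1_{B_j}-\mathbf 1)+\mathbf 1.\tag{17}$$
*If $\beta(t)\equiv\bar\beta$, then every $b_j$ equals $1$.*

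*Proof.* Fix a unit vector $\xi\in\mathbb R^M$. Let $a^+(t)$ and $a^-(t)$ be the supremum and infimum of $\langle\xi,g_t(\cdot)\rangle$.

First take $\theta^*\equiv0$. Spoof one agent so that its innovation has $\xi$-component of magnitude at least $\min\{t,\frac12\sup|\langle\xi,g_t\rangle|\}$. Finite gain gives $x(t)=O(\delta(t))$, so (2) forces $a^\pm(t)=O(\delta(t))$.

We can therefore choose times $t_l\to\infty$ with $t_{l+1}>t_l+n$ along which, for each $j<n$,
$$\frac{a^+(t_l+j)-a^-(t_l+j)}{2\delta(t_l)}\to a_j\ge0,\qquad\frac{\beta(t_l+j)}{\bar\beta}\to b_j.$$

Given the sets $B_j$, consider two executions, labelled $+$ and $-$, with $\theta^*(0)=0$. At time $t=t_l+j$, $j<n$, the parameter moves by $\mp\delta(t)\xi$. The readings in $B_j$ are chosen to put the $\xi$-component of the innovation within $\delta(t)/l$ of $a^\pm(t)$. At all other times the parameter rests and all readings are true. If $\theta_1>0$, a sparse choice of the $t_l$ makes the total variation of the parameter as small as desired.

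Let $z(t)\in\mathbb R^N$ be half the difference of the $\xi$-components of the errors in the two executions. Then $\limsup\|z(t)\|_\infty/\delta(t)\le R$. At time $t=t_l+j$, the update of $z$ has these contributions besides $(I-\beta(t)L_\infty)z(t)$:

- The drift adds $\delta(t)$ to every entry.
- On $B_j$, the innovations add at least $\frac12(a^+(t)-a^-(t))-\delta(t)/l$.
- Off $B_j$, they add at least $-\frac12(a^+(t)-a^-(t))$.
- The difference $L(t)-L_\infty$ contributes $O(t\eta^t)$.

Any limit point of $\big(z(t_l+j)/\delta(t_l)\big)_{0\le j\le n}$ thus satisfies (17). Finally, $I-b_j\Lambda$ is stochastic, so (17) with $B_j\equiv\{1\}$ gives $a_j\le2R$. ∎

*Proof of Theorem 1(ii).* Let the gain $R$ be finite. For each $n$, let $\bar a_n$ be the mean of the $a_j$ in Lemma 3. Pass to a subsequence with $\bar a_n\to a$.

Take $B_j\equiv B$ and sum (17). The vector $\bar z=\frac1n\sum_jb_jz_j\in[-2R,2R]^N$ satisfies
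$$\Lambda\bar z\ge\bar a_n(2\mathbf 1_B-\mathbf 1)+(1-2R/n)\mathbf 1.$$
In the limit, each $B$ admits $z\in[-2R,2R]^N$ with $\Lambda z\ge2a\mathbf 1_B-(a-1)\mathbf 1$. Summing the entries when $|B|=f$ gives $a(1-2s)\ge1$. So $\rho=(a-1)/(2a)$ lies in $[s,1/2)$, and $a=1/(1-2\rho)$.

The vector $(z+2R\mathbf 1)/(2a)$ is a nonnegative solution of (4). Hence $V_{\rm fix}(\rho)\le2R/a$, which gives $J_{\rm fix}\le2R$.

Now consider moving attacks with $\beta(t)\equiv\bar\beta$, and define $a$ and $\rho$ in the same way. Fix sets $B_0,\dots,B_{m-1}$. Place this block at each of the $n-m+1$ possible positions in a window of length $n$, with empty sets elsewhere. Average the corresponding inequalities (17) over the positions. For each $j<m$, the averaged coefficient is $\bar a_n+O(Rm/n)$.

Letting $n\to\infty$ gives $z_0,\dots,z_m\in[-R,R]^N$ with
$$z_{j+1}\ge Qz_j+2a(\mathbf 1_{B_j}-\rho\mathbf 1).$$
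By induction, $v_j\le(z_j+R\mathbf 1)/(2a)$. Hence $V_{\rm mov}(\rho)\le R/a$, which gives $J_{\rm mov}\le R$. ∎

## Appendix F

*Proof of Theorem 2(i) and (ii).* Since $V_{\rm fix}$ is nonincreasing, restricting the infimum in $J_{\rm fix}$ to $\rho\ge1/4$ at most doubles it. Parts (i) and (ii) of Lemma 2 then give
$$J_{\rm mov}\le8fJ_{\rm fix},\qquad J_{\rm mov}\le8J_{\rm fix}^2.$$
The second bound uses $1-2\rho'=(1-2\rho)/2$ and needs no restriction on $\rho$. For undirected graphs, part (iii) gives $J_{\rm mov}\le2^{30}J_{\rm fix}$. Combine these bounds with $G_{\rm mov}\le6J_{\rm mov}$ and $J_{\rm fix}\le2G_{\rm fix}$ from Theorem 1. ∎

*Proof of Theorem 2(iii).* Label the agents by $\mathbb Z_N$, with agent $i$ receiving from $i-1$. The balancing weights are equal, so $[\Lambda u]_i=(u_i-u_{i-1})/2$.

*Fixed attacks.* Given $B$, solve $u_i-u_{i-1}=2(\mathbf 1_B(i)-|B|/N)$ with $\min_iu_i=0$. The positive increments total at most $2f$, and $u$ satisfies (4) with $\rho=s$. So $V_{\rm fix}(s)\le2f$, and Theorem 1(i) gives $G_{\rm fix}\le(4f+2)/(1-2s)$.

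*Moving attacks.* Let a memoryless rule have finite gain $R$, and apply Lemma 3 with $n=\lfloor f^2/2\rfloor+1$. Let $\chi_l$ be independent Bernoulli variables with means $b_l/2$, and put $Y_j=\sum_{l=j+1}^{n-1}\chi_l$. Iterating (17) gives
$$z_n(0)\ge-R+n+\sum_{j<n}a_j\big(2\,\mathbb P(-Y_j\in B_j)-1\big),$$
with positions taken modulo $N$.

Choose $B_j$ to consist of the residues of $-y$ for the $f$ integers $y$ in $(\mathbb EY_j-f/2,\ \mathbb EY_j+f/2]$. This is an arc that moves by at most one position per step. Since $\operatorname{Var}Y_j\le(n-1)/4$, Chebyshev's inequality gives
$$\mathbb P(-Y_j\notin B_j)\le\frac{n-1}{f^2}\le\frac12.$$
Every term of the sum is therefore nonnegative. Hence $R\ge-R+n$, and $R\ge f^2/4$. ∎

## References

[1] S. Kar and J. M. F. Moura, "Consensus + innovations distributed inference over networks," *IEEE Signal Processing Magazine*, vol. 30, 2013.

[2] Y. Chen, S. Kar and J. M. F. Moura, "Resilient distributed estimation: Sensor attacks," *IEEE Trans. Automatic Control*, vol. 64, 2019. arXiv:1709.06156.

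[3] M. Meng, X. Li and G. Xiao, "Distributed estimation under sensor attacks: Linear and nonlinear measurement models," *IEEE Trans. Signal and Information Processing over Networks*, vol. 7, 2021.

[4] S. Bhattacharyya, K. Rokade and R. K. Kalaimani, "Distributed estimation over directed graphs resilient to sensor spoofing," arXiv:2104.04680.

[5] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," *Proc. IEEE Conference on Decision and Control*, 2015.

[6] X. He, X. Ren, H. Sandberg and K. H. Johansson, "How to secure distributed filters under sensor attacks," arXiv:2004.05409.

[7] Y. Peres and P. Sousi, "Mixing times are hitting times of large sets," *J. Theoretical Probability*, vol. 28, 2015.

[8] R. I. Oliveira, "Mixing and hitting times for finite Markov chains," *Electronic J. Probability*, vol. 17, 2012.

[9] P. Sousi and P. Winkler, "Mixing times and moving targets," *Combinatorics, Probability and Computing*, vol. 23, 2014. arXiv:1210.5236.

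[10] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Analysis*, vol. 30, 2009.

[11] E. Anshelevich, D. Kempe and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Computing*, vol. 37, 2008.

[12] L. Lovász and M. Simonovits, "The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume," *Proc. IEEE FOCS*, 1990.

[13] N. Starr, "Operator limit theorems," *Trans. American Mathematical Society*, vol. 121, 1966.

[14] R. Basu, J. Hermon and Y. Peres, "Characterization of cutoff for reversible Markov chains," *Annals of Probability*, vol. 45, 2017. arXiv:1409.3250.
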